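# Sharp tracking laws for ADMM dynamic consensus on the median, the maximum, and the $\ell_p$-centers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Deplano, Bastianello, Franceschelli and Johansson track the average, maximum, and median of $n$ time-varying signals by applying distributed ADMM to the local costs $|x-u_i|^p/p$, with a constraint for the maximum. We determine how the worst-case asymptotic error of these protocols depends on the speed $\sigma$ of the signals. Fix a connected undirected graph with $n\ge3$, the parameters of the algorithm, and a bound on the spread of the signals. As $\sigma\to0$, the error has exact order $\sigma^{1/(1+|p-2|)}$ for every $p\ge1$, with $n$ odd when $p=1$. In particular, the order is $\sqrt\sigma$ for the median, and the same holds for the maximum. This corrects the linear bound announced for these two protocols. In the same limit, we determine the root-mean-square error on every such graph. For the maximum it is given by the largest effective resistance, within a factor 2. For the median it is given by the algebraic connectivity, within a factor $O(\log n)$. Finally, when the spread is unrestricted, the median protocol has finite worst-case error if and only if $\sigma$ is below an explicit threshold.**

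## I. INTRODUCTION

In the *dynamic consensus problem*, each agent of a network observes a time-varying signal and must follow a function of all the signals while communicating only with its neighbors [2]. Deplano *et al.* [1] treat the average, the maximum, and the median together. They express each as the minimizer of a sum of costs $|x-u_i|^p/p$, and run one iteration of the distributed ADMM of [3], called DOT-ADMM, at each time step. Their Theorem 1 announces, in all three cases, an asymptotic error proportional to the speed $\sigma$ of the signals. We ask whether the choice of cost changes this law.

**Main contribution.** It does. For synchronous updates on a fixed connected graph, with an odd number of agents in the case of the median, we prove the following.

- For slow signals of bounded spread, the worst-case error has exact order $\sigma^{1/(1+|p-2|)}$, and order $\sqrt\sigma$ for the maximum (Theorem 1). Only the average is tracked with linear error. The upper bounds hold at all large times, and the lower bounds hold even in root mean square.
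- As $\sigma\to0$, the root-mean-square error is determined within a factor 2 for the maximum and within a factor $O(\log n)$ for the median (Theorem 2).
- For signals of unrestricted spread, the median protocol has an exact critical speed. The square-root law holds below it, and the worst-case error is infinite from it onward (Theorem 3).

Thus the bound of [1, Theorem 1] cannot hold for the maximum or the median with a constant independent of the signals. We do not contest its order for the average, and we do not study convergence rates for constant signals.

The intuition behind the square root is as follows. When two signals cross at the median or at the maximum, the optimal multipliers jump. ADMM moves its multipliers at a rate proportional to the disagreement between agents. A disagreement of size $h$ builds up over about $h/\sigma$ steps, so the jump is completed only when $h^2/\sigma$ is of order one.

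**Related literature.** We group earlier results by their assumptions.

(Smooth costs) - Ling and Ribeiro [4] bound the tracking error of decentralized ADMM for strongly convex costs with Lipschitz gradients. Madden *et al.* [5] give tight bounds for centralized gradient methods under the same assumptions. In the present family, these assumptions hold only for the average.

(Averaged operators) - Simonetto [6] bounds the mean-square residual of time-varying averaged operators in terms of the drift of their fixed points. Pointwise bounds are obtained in [7, Theorem 3] under uniform metric subregularity, and in [8, Theorem 1] under paracontractivity. These bounds also involve the drift of the fixed points. For the median and the maximum, that drift does not vanish with $\sigma$ (Remark 1).

(Maximum and median) - Other protocols appear in [9] for the maximum and in [10], [11] for the median. Our lower bounds concern DOT-ADMM and do not apply to them. To our knowledge, no matching upper and lower tracking bounds were known for the maximum and median protocols of [1], or for its costs with $p\ne2$.

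**Structure of the paper.** Section II fixes the notation and Section III states the problem. Section IV gives the theorems and proves the upper bounds. Section V constructs the signals that give the lower bounds. Section VI concludes.

## II. NOTATION AND PRELIMINARIES

The Euclidean norm is $\|\cdot\|$, and $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. The vector of ones is $\mathbf 1$, and $\mathbf 1_a$ is the $a$-th coordinate vector. Scalar functions act on vectors componentwise. For a sequence $f(k)$, we write $f^+=f(k+1)$ and $\Delta f=f^+-f$. For scalar sequences we also write
$$\langle f\rangle=\limsup_{K\to\infty}\frac1K\sum_{k=1}^Kf(k).$$

### A. Networks and graphs

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, has no self-loops, and has $n\ge3$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $\eta_i$. The set $\mathcal E$ contains both orientations of each edge, so $|\mathcal E|=\sum_i\eta_i$.

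Let $L$ be the Laplacian and $\lambda$ its smallest positive eigenvalue. The largest effective resistance is
$$R=\max_{a,b}\,(\mathbf 1_a-\mathbf 1_b)^\top L^\dagger(\mathbf 1_a-\mathbf 1_b).$$
The Cauchy–Schwarz inequality and $\|L^\dagger\|=1/\lambda$ give
$$\operatorname{osc}(x)^2\le R\,x^\top Lx,\qquad R\le2/\lambda.\tag{1}$$

### B. Edge variables

For $x\in\mathbb R^n$ and $z\in\mathbb R^{\mathcal E}$, put $(Ax)_{ij}=x_i$ and $(Pz)_{ij}=z_{ji}$. The matrices $M=(I+P)/2$ and $N=(I-P)/2$ are complementary orthogonal projections, and $A^\top NA=L/2$. Hence every $g$ with $\mathbf 1^\top g=0$ can be written as $A^\top y$ with $My=0$, by taking $y=2NAL^\dagger g$.

## III. PROBLEM STATEMENT

Agent $i$ observes $u_i(k)\in\mathbb R$ for $k\ge1$. The agents must track the minimizer $\theta(k)$ of $t\mapsto\sum_i\varphi(t-u_i(k))$, where $\varphi$ is one of the following costs from [1].

- *The $\ell_p$-center:* $\varphi(t)=|t|^p/p$ with $p\ge1$. The case $p=2$ is the average. The case $p=1$ is the median, for which **we always assume that $n$ is odd**, so that the minimizer is unique.
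- *The maximum:* $\varphi(t)=t^2/2$ for $t\ge0$, and $\varphi(t)=+\infty$ for $t<0$.

We set $\nu=p$ for the $\ell_p$-center and $\nu=1$ for the maximum.

**Assumption 1 (Speed):** *$|\Delta u_i(k)|\le\sigma$ for all $i$ and $k$, where $\sigma>0$.*

**Assumption 2 (Spread):** *$\sum_i|u_i(k)-\theta(k)|\le\Lambda$ for all $k$, where $0<\Lambda<\infty$. For the median, $\Lambda=\infty$ is also allowed.*

The map $u\mapsto\theta$ is nondecreasing in each coordinate and commutes with translations, so $|\Delta\theta|\le\sigma$.

### A. Protocol and error criteria

Given $\alpha\in(0,1)$, $\rho>0$ and any $z(0)$, the DOT-ADMM updates are
$$x_i(k)=\operatorname*{argmin}_{x}\Big\{\varphi(x-u_i(k))+\frac{\rho\eta_i}2x^2-x\sum_{j\in\mathcal N_i}z_{ij}(k-1)\Big\},\tag{2a}$$
$$z_{ij}(k)=(1-\alpha)z_{ij}(k-1)+\alpha\big(2\rho x_j(k)-z_{ji}(k-1)\big).\tag{2b}$$

We measure the error of the worst agent, $e(k)=\max_i|x_i(k)-\theta(k)|$. It is within a factor $\sqrt n$ of the Euclidean error used in [1]. Define
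$$E_\infty(\sigma)=\sup\ \limsup_{k\to\infty}e(k),\qquad E_2(\sigma)=\sup\ \langle e^2\rangle^{1/2}.$$
Both suprema range over all $z(0)$ and all signals satisfying Assumptions 1 and 2. Clearly $E_2\le E_\infty$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\mathcal G,\alpha,\rho,\varphi,\Lambda$. "Small $\sigma$" means that $\sigma\le1$ is below such a constant, and $o(1)$ refers to $\sigma\to0$ with these data fixed.

## IV. TRACKING ERROR OF THE ADMM PROTOCOLS

Along a trajectory of (2), define at time $k$
$$\xi=x-u,\qquad y=z(k-1)-\rho Ax,\qquad g=A^\top y,\qquad G=\mathbf 1^\top g,$$
$$d=\rho NAx,\qquad q=My,\qquad v=d+q,\qquad w=\Delta q-\Delta d.$$
In these variables, (2a) and (2b) are equivalent to
$$g_i\in\partial\varphi(\xi_i)\ \text{ for all } i,\qquad z(k)=z(k-1)-2\alpha v(k).\tag{3}$$
We call $v$ the *residual*. By orthogonality, $\|v\|^2=\|d\|^2+\|q\|^2$ and $\|w\|=\|\Delta v\|\ge\|\Delta d\|$. Moreover,
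$$\|d\|^2=\tfrac{\rho^2}2x^\top Lx,\quad G=\mathbf 1^\top q,\quad \operatorname{osc}(x)\le C\|d\|,\quad\operatorname{osc}(\Delta x)\le C\|w\|.\tag{4}$$
Since $\partial\varphi$ is monotone, $\Delta\xi_i\Delta g_i\ge0$ for every $i$. Hence the *dissipation* $\Omega=\|w\|^2+\Delta\xi^\top\Delta g$ is at least $\|w\|^2$.

The first two lemmas adapt standard computations for averaged operators; see [12].

**Lemma 1 (Increments):** *Every trajectory satisfies*
$$\Delta g=-\alpha\rho Lx+A^\top w,\qquad \rho A\Delta x=-2\alpha q-w,\tag{5}$$
$$\alpha\,\Delta\|v\|^2=-(1-\alpha)\|w\|^2-\rho\,\Delta x^\top\Delta g,\tag{6}$$
$$\Delta\|v\|^2\le-c\,\Omega+C\sigma(\|v\|+\sigma),\qquad\|v^+\|\le\|v\|+C\sigma.\tag{7}$$

*Proof:* By (3), $\rho A\Delta x+\Delta y=-2\alpha v$. Applying $N$ and $M$ gives $N\Delta y=-2\alpha d-\Delta d$ and $\rho MA\Delta x=-2\alpha q-\Delta q$. Therefore
$$\Delta y=w-2\alpha d,\qquad \rho A\Delta x=-w-2\alpha q,$$
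which proves (5). The inner product of these two identities is
$$\rho\,\Delta x^\top\Delta g=-\|w\|^2-2\alpha v^\top\Delta v.$$
Since $2v^\top\Delta v=\Delta\|v\|^2-\|w\|^2$, this is (6).

Now write $\Delta x=\Delta\xi+\Delta u$ in (6). By (5), $|\Delta u^\top\Delta g|\le C\sigma(\|v\|+\|w\|)$. Young's inequality gives the first part of (7), and the second part follows from it. ■

**Lemma 2 (Initialization):** *For given signals, some choice of $z(0)$ gives $v(1)=0$. The residuals of any two trajectories driven by the same signals differ by a sequence that tends to zero.*

*Proof:* At time 1, choose $g_i\in\partial\varphi(\theta-u_i)$ with zero sum. For finite $\varphi$, this is the optimality condition for $\theta$. For the maximum, take $g_i=\theta-u_i$ except at one agent with $u_i=\theta$, where $\partial\varphi(0)=(-\infty,0]$ allows the sum to be balanced. Choose $y$ with $My=0$ and $A^\top y=g$. Then $z(0)=\rho\theta\mathbf 1+y$ gives $x(1)=\theta\mathbf 1$ and $v(1)=0$.

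Denote differences between two trajectories by a tilde. Then
$$\tilde z(k-1)^\top\tilde v=\|\tilde v\|^2+\rho\,\tilde x^\top\tilde g\ge\|\tilde v\|^2.$$
By (3), $\|\tilde z(k)\|^2\le\|\tilde z(k-1)\|^2-4\alpha(1-\alpha)\|\tilde v(k)\|^2$. Hence $\tilde v\to0$. ■

**Lemma 3 (Error):** *There is a constant $r_0>0$ such that $\|v\|\le r_0$ implies $|G|<1$ and*
$$e\le\operatorname{osc}(x)+C|G|^{1/m},\qquad m=\max\{1,\nu-1\}.\tag{8}$$
*For the median, it also implies $\min_ix_i\le\theta\le\max_ix_i$, so that $e\le\operatorname{osc}(x)$.*

*Proof:* By (4), $|G|\le Cr_0$. It suffices to show that $\theta$ is within $C|G|^{1/m}$ of the interval $[\min x_i,\max x_i]$.

For the median, if all $x_i>\theta$, then at least $(n+1)/2$ of the $g_i$ equal 1, so $G\ge1$. The case where all $x_i<\theta$ is symmetric.

For the maximum, $x\ge u$ gives $\max x_i\ge\theta$. If some $\xi_i=0$, then $\min x_i\le\theta$. Otherwise $g=\xi>0$, and an agent with $u_i=\theta$ has $x_i-\theta=g_i\le G$.

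For $p>1$, the function $f(t)=\sum_i\varphi'(t-u_i)$ is increasing and vanishes at $\theta$. It satisfies $f(\min x_i)\le G\le f(\max x_i)$. Furthermore, $|f(\theta+t)|\ge c|t|^m$ for $|t|\le1$. For $p\le2$, this holds because $\varphi$ is strongly convex on $[-\Lambda-1,\Lambda+1]$. For $p>2$, it follows from $\varphi'(a+t)-\varphi'(a)\ge2^{2-p}t^{p-1}$ for $t\ge0$. The claim follows for small $r_0$. ■

Call step $k$ *regular* if $\|v(k)\|\le r_0$ and $\|v(k+1)\|\le r_0$. Let $t_i=\theta-u_i$, let $\varphi^*$ be the convex conjugate of $\varphi$, and define the gap
$$\Gamma=\sum_i\big[\varphi(t_i)+\varphi^*(g_i)-g_it_i\big]=\sum_i\big[\varphi(t_i)-\varphi(\xi_i)-g_i(t_i-\xi_i)\big].$$
Unlike the distance from the fixed points, this gap does not jump when signals cross.

**Lemma 4 (Gap):** *Let $\nu\le2$ and $\sigma\le1$. At every regular step,*
$$\|\Delta x\|^2+\|q\|^2\le C(\Omega+\sigma^2),\qquad0\le\Gamma\le C\|v\|^\nu,\tag{9}$$
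$$\Delta\Gamma\le-\alpha\rho\,x^\top Lx+C(\|v\|+\sigma)\|w\|+F,\tag{10}$$
*where $F\le C\sigma(\|v\|+\sigma)^{\nu-1}$. More precisely, $F\le4n\sigma$ for the median, and $F\le2\Lambda\sigma+C\sigma(\|v\|+\sigma)$ for the maximum.*

*Proof:* By Lemma 3, $|t_i-\xi_i|\le e\le C\|v\|$ at both times $k$ and $k+1$.

*Velocity.* By (5), it suffices to bound $\Delta x$. For the maximum and for $1<p\le2$, we have $|\xi_i|,|\xi_i^+|\le\Lambda+Cr_0$. Strong convexity on this range gives $\|\Delta\xi\|^2\le C\Omega$, and the bound follows.

For the median, suppose that all $\Delta\xi_i>0$. Let $j$ be the number of agents with $\xi_i\ge0$. These agents have $g_i^+=1$, and the others have $g_i=-1$. Thus $G\le2j-n\le G^+$. Since $2j-n$ is odd, this contradicts $|G|,|G^+|<1$. By symmetry, the $\Delta\xi_i$ cannot all be negative either. Hence $\min_i\Delta x_i\le\sigma$ and $\max_i\Delta x_i\ge-\sigma$. By (4), $|\Delta x_i|\le\sigma+C\|w\|$ for every $i$.

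*Size of the gap.* Convexity gives $\Gamma\ge0$. For the median, $\Gamma\le2ne$. For $1<p\le2$, the derivative $\varphi'$ is Hölder continuous with exponent $p-1$, so $\Gamma\le Ce^p$. For the maximum, put $\mu=\xi-g\ge0$. Then
$$\sum_i\mu_i\le\sum_it_i+ne+|G|\le\Lambda+C\|v\|,$$
and $\Gamma=\sum_i[(t_i-\xi_i)^2/2+\mu_i(t_i-\xi_i)]\le C\|v\|$.

*Increment of the gap.* Since $\xi_i^+\in\partial\varphi^*(g_i^+)$, we have $\varphi^*(g_i^+)-\varphi^*(g_i)\le\xi_i^+\Delta g_i$. Consequently,
$$\Delta\Gamma\le(x^+-\theta^+\mathbf 1)^\top\Delta g+F,\qquad F=\sum_i\big[\varphi(t_i^+)-\varphi(t_i)-g_i\Delta t_i\big].$$
Insert (5). The bounds $|\Delta x^\top Lx|=2\rho^{-2}|\Delta d^\top d|\le C\|w\|\|v\|$ and $e^+\le C(\|v\|+\sigma)$ then give (10).

Finally, $|\Delta t_i|\le2\sigma$. For the median, each term of $F$ is therefore at most $4\sigma$. For $1<p\le2$, each term is at most
$$(\varphi'(t_i^+)-\varphi'(\xi_i))\Delta t_i\le C\sigma(e+2\sigma)^{p-1}.$$
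For the maximum, each term is at most $(t_i^+-\xi_i+\mu_i)\Delta t_i\le2\sigma(e+2\sigma+\mu_i)$. ■

We now state the main results.

**Theorem 1 (Tracking exponent):** *Consider protocol (2) under Assumptions 1 and 2. Let $\beta=1/(1+|p-2|)$ for the $\ell_p$-center, and $\beta=1/2$ for the maximum. For all small $\sigma$,*
$$c\,\sigma^\beta\le E_2(\sigma)\le E_\infty(\sigma)\le C\sigma^\beta.$$

**Theorem 2 (Network dependence):** *Under Assumptions 1 and 2, as $\sigma\to0$, the maximum protocol satisfies*
$$\frac{\Lambda R}2-o(1)\le\frac{\alpha\rho}{\sigma}E_2(\sigma)^2\le2\Lambda R+o(1),$$
*and the median protocol satisfies*
$$\frac1{4\lambda}-o(1)\le\frac{\alpha\rho}\sigma E_2(\sigma)^2\le\min\Big\{4nR,\ \frac{128\ln^2(5n)}\lambda\Big\}+o(1).$$

**Theorem 3 (Critical speed):** *Consider the median protocol with $\Lambda=\infty$, and let*
$$\sigma^*=\frac{2\alpha}{\rho|\mathcal E|}.$$
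*For every $\sigma<\sigma^*$,*
$$c\sqrt{\sigma/\rho}\le E_2(\sigma)\le E_\infty(\sigma)\le C\sqrt{\sigma/\rho},$$
*with $c,C$ depending only on $\mathcal G$ and $\alpha$. For $\sigma\ge\sigma^*$, both errors are infinite. For $\sigma>\sigma^*$, there is a trajectory with $e(k)\to\infty$.*

**Corollary 1:** *i) For the median with $\Lambda=\infty$, the choice $\rho=\alpha/(\sigma|\mathcal E|)$ gives worst-case error of order $\sigma$, and no choice of $\rho$ gives a smaller order. ii) For the maximum, both errors have order $\sqrt{\sigma\Lambda}$ when $\sigma/\Lambda$ is small, with constants independent of $\Lambda$. Hence Assumption 1 alone gives no finite worst-case bound for the maximum.*

Part i) follows from Theorem 3. For ii), trajectories of the maximum protocol are preserved when $(u,x,z)$ is multiplied by a positive number, so Theorem 1 with $\Lambda=1$ applies.

**Remark 1:** By (3), $z$ is a fixed point for frozen signals exactly when
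$$Mz=\rho\theta\mathbf 1\quad\text{and}\quad(A^\top Nz)_i\in\partial\varphi(\theta-u_i)\ \text{ for all } i.$$
The proof in [1] retains only the first condition, and concludes that the fixed points move by $O(\sigma)$ per step. For the median and the maximum, the second condition can make them move by an amount independent of $\sigma$ when two signals cross.

The lower bounds of Theorems 1 and 2 are proved in Section V. All the remaining assertions are proved here.

*Proof of Theorem 1 (upper bound):* We prove two claims, for small $\sigma$, about the trajectory with $v(1)=0$:

a) if $\nu\le2$, then $\|v(k)\|\le C\varepsilon$ for all $k$, where $\varepsilon=\sigma^{1/(3-\nu)}$;

b) if $\nu>2$, then $\|v(k)\|\le C\sigma$ for all $k$.

By Lemma 2, the same bounds then hold eventually on every trajectory. Lemma 3 converts them into $E_\infty\le C\sigma^\beta$.

*Proof of claim a):* Let $V=\Gamma+K\|v\|^2$, with $K\ge1$ to be chosen. At a regular step, (4) and (9) give
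$$\|v\|^2\le C(x^\top Lx+\Omega+\sigma^2).$$
Add $K$ times the first inequality of (7) to (10), and apply Young's inequality to the term $(\|v\|+\sigma)\|w\|$. For a large enough constant $K$, all positive multiples of $\Omega$ are absorbed, and
$$\Delta V\le-c\|v\|^2+C\sigma(\|v\|+\sigma)+C\sigma(\|v\|+\sigma)^{\nu-1}.$$
Since $\sigma=\varepsilon^{3-\nu}\le\varepsilon$, the last two terms are at most $C\varepsilon(\|v\|+\varepsilon)$. Thus, at regular steps,
$$\Delta V\le-c\|v\|^2+C\varepsilon^2,\qquad\|v\|^2\le V\le C\|v\|^\nu.\tag{11}$$

Choose $C_1$ so that $\Delta V\le-c\|v\|^2/2$ at regular steps with $\|v\|\ge C_1\varepsilon$. At the other regular steps, (11) gives $V^+\le C_2\varepsilon^\nu$ for a constant $C_2$. For small $\sigma$, the inequality $V(k)\le C_2\varepsilon^\nu$ and (7) imply that step $k$ is regular. Since $V(1)=0$, induction shows that all steps are regular and that $V\le C_2\varepsilon^\nu$ throughout.

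Let $C_3\sigma$ be the bound in (7) on the growth of $\|v\|$ in one step. Fix a time $T$ and put $r=\|v(T)\|$. We may assume $r\ge2\max\{C_1\varepsilon,C_3\sigma\}$. Since $v(1)=0$, the time $T$ is immediately preceded by at least $r/(4C_3\sigma)$ steps on which $\|v\|\ge r/2$. At each of them, $V$ decreases by at least $cr^2/8$. As $0\le V\le C_2\varepsilon^\nu$, we obtain
$$r^3\le C\sigma\varepsilon^\nu=C\varepsilon^3.$$

*Proof of claim b):* Consider a regular step with $\|v^+\|>\|v\|$. By Lemma 3, the entries of $\xi$ and $\xi^+$ lie in a fixed bounded interval, on which $\varphi'$ is Lipschitz. Hence $\Delta\xi^\top\Delta g\ge c\|\Delta g\|^2$. By (6),
$$(1-\alpha)\|w\|^2+c\|\Delta g\|^2\le-\rho\,\Delta u^\top\Delta g\le C\sigma\|\Delta g\|.$$
Thus $\|\Delta g\|$ and $\|w\|$ are at most $C\sigma$. By (5), so is $\|Lx\|$, and therefore so is $\|d\|$.

Equation (6) also gives $\Delta x^\top\Delta g<0$. Some agent then satisfies $\Delta x_i\Delta g_i<0\le\Delta\xi_i\Delta g_i$, which forces $|\Delta x_i|\le\sigma$. By (4), $\|\Delta x\|\le C\sigma$, and by (5), $\|q\|\le C\sigma$.

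So the residual can increase at a regular step only when $\|v\|\le C\sigma$. Claim b) follows by induction from (7) and $v(1)=0$. ■

*Proof of Theorem 2 (upper bounds):* Discard finitely many steps, so that all steps are regular and $\|v\|,e\le C\sqrt\sigma$. By (7), also $\Omega\le C\sigma$. The increments of a bounded sequence have time average zero. Averaging (7) and using (9) therefore gives
$$\langle\Omega\rangle+\langle\|q\|^2\rangle\le C\sigma^{3/2}.\tag{12}$$
Averaging (10) now gives, for the maximum,
$$\alpha\rho\langle x^\top Lx\rangle\le2\Lambda\sigma+C\sigma^{5/4}.$$
For the median, the same holds with $4n$ in place of $2\Lambda$. By (1) and (8), $e\le(R\,x^\top Lx)^{1/2}+C\|q\|$. This proves the bounds $2\Lambda R$ and $4nR$.

For the remaining bound on the median, we apply the Poincaré inequality to exponential test functions, a device that goes back to Gromov and Milman [13]. Put
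$$\delta^2=\frac{32\sigma}{\alpha\rho\lambda},\qquad X=\frac{x-\theta\mathbf 1}\delta,\qquad U=\frac{u-\theta\mathbf 1}\delta,\qquad f_\pm=\exp(\pm X/2),$$
$$Z_\pm=\sum_i(1\pm g_i)\exp(\pm U_i),\qquad Q_\pm=f_\pm^\top Lf_\pm,\qquad S=Z_-Q_++Z_+Q_-.$$
We first note that
$$1-|G|\le Z_\pm\le2\|f_\pm\|^2\le C.\tag{13}$$
For $Z_+$, the upper bounds hold because $g_i>-1$ implies $U_i\le X_i$, and $\|X\|\le C$. For the lower bound, let $j\ge(n+1)/2$ be the number of agents with $U_i\ge0$. Then
$$Z_+\ge\sum_{U_i\ge0}(1+g_i)\ge j+G-(n-j).$$
The case of $Z_-$ is symmetric. We need two further claims:

c) $Z_+Z_-\le64n^2+16S/\lambda$;

d) $\Delta(Z_+Z_-)\le(4\sigma/\delta)Z_+Z_--4\alpha\rho\delta S+C(\sqrt\Omega+\sigma)$.

*Proof of claim c):* Let $b$ be the median of the $X_i$, and let $\hat f=\max\{f_\pm-\exp(\pm b/2),0\}$. This vector has at most $n/2$ nonzero entries, so
$$Q_\pm\ge\hat f^\top L\hat f\ge\lambda\Big(\|\hat f\|^2-\frac{(\mathbf 1^\top\hat f)^2}n\Big)\ge\frac\lambda2\|\hat f\|^2.$$
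Since $\|f_\pm\|^2\le2n\exp(\pm b)+2\|\hat f\|^2$, inequality (13) gives
$$Z_\pm\le4n\exp(\pm b)+8Q_\pm/\lambda.$$
If $Z_+Z_->64n^2$, then $Z_\pm>8n\exp(\pm b)$ for one of the signs. For that sign, $Z_\pm\le16Q_\pm/\lambda$. Multiplying by $Z_\mp$ proves the claim.

*Proof of claim d):* If $\Delta g_i>0$, then $g_i^+>-1$ and $U_i^+\le X_i^+$. If $\Delta g_i<0$, then $g_i^+<1$ and $U_i^+\ge X_i^+$. Since $|\Delta U_i|\le2\sigma/\delta$, it follows that
$$Z_\pm(k+1)\le\exp(2\sigma/\delta)\,Z_\pm\pm\Delta g^\top\exp(\pm X^+).$$
We have $\|\Delta g\|\le C\delta$ by (5), and $\|\Delta X\|\le C(\sqrt\Omega+\sigma)/\delta$ by (9). Replacing $X^+$ with $X$ thus costs at most $C(\sqrt\Omega+\sigma)$. Also, $\exp(2\sigma/\delta)\le1+2\sigma/\delta+C\sigma$.

Now insert (5), and use on each edge the inequality
$$(s-t)(\exp s-\exp t)\ge4\big(\exp(s/2)-\exp(t/2)\big)^2,$$
which is Cauchy–Schwarz for the integral of $\exp(\cdot/2)$. This gives
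$$\Delta Z_\pm\le(2\sigma/\delta)Z_\pm-4\alpha\rho\delta Q_\pm+C(\sqrt\Omega+\sigma).$$
Both right-hand sides are at most $C\sqrt\sigma$ in absolute value, so their product is at most $C\sigma$. Multiplying the resulting bounds on the positive numbers $Z_\pm(k+1)$ proves the claim.

Since $4\sigma/\delta=\alpha\rho\delta\lambda/8$, claims c) and d) give
$$\Delta(Z_+Z_-)\le2\alpha\rho\delta\,(4\lambda n^2-S)+C(\sqrt\Omega+\sigma).$$
By (12) and (13), averaging yields $\langle S\rangle\le4\lambda n^2+o(1)$. As $|G|\le C\sqrt\sigma$, also $\langle Q_++Q_-\rangle\le4\lambda n^2+o(1)$.

By Lemma 3, $\min_iX_i\le0\le\max_iX_i$. Applying (1) to $f_\pm$ gives
$$\big(\exp(e/(2\delta))-1\big)^2\le2(Q_++Q_-)/\lambda.$$
Using $s^2\le2+2(s-1)^2$, we obtain $\langle\exp(e/\delta)\rangle\le2+16n^2+o(1)$. The function $\ln^2$ is increasing and concave on $[3,\infty)$, so Jensen's inequality gives, for small $\sigma$,
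$$\langle e^2\rangle\le\delta^2\ln^2\big(3+\langle\exp(e/\delta)\rangle\big)\le4\delta^2\ln^2(5n).$$
This is the required bound. ■

*Proof of Theorem 3:* Replacing $(u,x)$ with $(\rho u,\rho x)$ reduces the median protocol to $\rho=1$, and multiplies both speed and error by $\rho$. Assume therefore that $\rho=1$.

Let $D=A^\top A$ and $\Pi=AD^{-1}A^\top$, and define the orthogonal matrix $W=P(2\Pi-I)$. The protocol satisfies
$$Ax(k)=\Pi z(k-1)-AD^{-1}g(k),$$
$$z(k)=\big((1-\alpha)I+\alpha W\big)z(k-1)-2\alpha PAD^{-1}g(k).$$
Both $\ker(I-W)$ and its orthogonal complement are invariant under $W$. On the complement, $(1-\alpha)I+\alpha W$ has norm less than one. Since $|g_i|\le1$, the component of $z$ in the complement is eventually bounded by a constant.

If $Wz=z$, then $\Pi z=Mz$. This vector is symmetric and lies in the range of $A$, so it is a multiple of $\mathbf 1$ by connectedness. It follows that $\operatorname{osc}(x)$ is eventually bounded by a constant. Put
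$$s(k)=\frac{\mathbf 1^\top z(k-1)}{|\mathcal E|}=\frac{\sum_i\eta_ix_i(k)+G(k)}{|\mathcal E|}.$$
There is then a constant $C_0$ such that, for any signals,
$$\max_i|x_i-s|\le C_0,\qquad\Delta s=-\sigma^*G.\tag{14}$$
The identity follows from (3). The inequality holds eventually, and it holds at all times if $z(0)=0$.

Suppose $\sigma<\sigma^*$. If $s-\theta>C_0$, then all $x_i>\theta$, so $G\ge1$ and $\Delta(s-\theta)\le\sigma-\sigma^*<0$. The case $s-\theta<-C_0$ is symmetric. In all cases $|\Delta(s-\theta)|\le(n+1)\sigma^*$. Hence
$$E_\infty(\sigma)\le2C_0+(n+1)\sigma^*.$$
Theorem 1 gives the square-root law for small $\sigma$. This uniform bound and the monotonicity of $E_2$ in $\sigma$ extend it to all $\sigma<\sigma^*$.

Suppose $\sigma\ge\sigma^*$. Take $z(0)=0$ and any $H>C_0$. Give $(n+1)/2$ agents the signal $H+\sigma k$, and give the others $-H-\sigma k$. If $s(k)=\sigma^*(k-1)$, then by (14) every $x_i(k)$ lies strictly between the two signal values. Thus $G(k)=-1$ and $s(k+1)=\sigma^*k$. By induction,
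$$e(k)\ge H-C_0+(\sigma-\sigma^*)k\quad\text{for all }k.$$
Since $H$ is arbitrary, the remaining assertions follow. ■

## V. WORST-CASE REFERENCE SIGNALS

We prescribe the states of the agents, and then find signals that generate them exactly.

### A. Prescribed trajectories

**Lemma 5:** *Let sequences $x$, $B$ and $q$ satisfy $\Delta B=x$, $Mq=q$ and $q^+=(1-2\alpha)q-\rho MA\Delta x$. Given $g^0$ with $\mathbf 1^\top g^0=0$, put*
$$g=g^0+A^\top q-\rho L(x/2+\alpha B).$$
*If $g_i\in\partial\varphi(x_i-u_i)$ for all $i$ and $k$, then $x$ is generated by (2) from some $z(0)$.*

*Proof:* Choose $y^0$ with $My^0=0$ and $A^\top y^0=g^0$. Set
$$z(k-1)=y^0+q+\rho MAx-2\alpha\rho NAB.$$
Then $y=z(k-1)-\rho Ax$ satisfies $A^\top y=g$ and $My=q$. Moreover, $z(k)-z(k-1)=-2\alpha(q+\rho NAx)$. Thus (3) holds. ■

Take a vector $\psi$ with largest entry $1$ and smallest entry $-1$. For $h,\omega\in(0,1]$ and $k\in\mathbb Z$, let
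$$x(k)=h\sin(\omega k)\psi,\qquad B(k)=-\frac{h\cos(\omega(k-\frac12))}{2\sin(\omega/2)}\psi,$$
$$q(k)=-\rho\sum_{j\ge0}(1-2\alpha)^jMA\,\Delta x(k-1-j).$$
These sequences satisfy the recursions of Lemma 5. We have $|\Delta x_i|\le h\omega$, $\|q\|\le Ch\omega$ and $\|\Delta q\|\le Ch\omega^2$. Therefore
$$|g_i-g_i^0|\le\alpha\rho\frac h\omega|(L\psi)_i|+Ch,\qquad\|\Delta g\|\le Ch.\tag{15}$$
Since $e\ge\operatorname{osc}(x)/2$, any signals generating this trajectory give $\langle e^2\rangle\ge h^2/2$.

### B. Lower bounds of Theorems 1 and 2

Fix $\gamma\in(0,1)$, and let $\sigma$ be sufficiently small in terms of $\gamma$.

**Dynamic median consensus.** Obtain $\psi$ by shifting and scaling an eigenvector of $L$ for $\lambda$. Then $|(L\psi)_i|\le2\lambda$. Take
$$g^0=0,\qquad u=x,\qquad h^2=\frac{(1-\gamma)\sigma}{2\alpha\rho\lambda},\qquad\omega=\frac\sigma h.$$
By (15), $|g_i|\le1-\gamma+Ch\le1$, so $g_i\in\partial\varphi(0)$. The speed is at most $\sigma$, and the spread is at most $2nh\le\Lambda$. Hence
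$$E_2^2\ge\frac{(1-\gamma)\sigma}{4\alpha\rho\lambda}.$$
On this trajectory, every agent outputs its own signal forever.

**Dynamic max-consensus.** Let the nodes $a,b$ have effective resistance $R$. Let $\psi$ solve $L\psi=(2/R)(\mathbf 1_a-\mathbf 1_b)$ with $\psi_a=1$. Then $\psi_b=-1$, and the maximum principle gives $|\psi_i|\le1$.

Put $\Lambda'=(1-\gamma)\Lambda$. Take $g_a^0=g_b^0=-\Lambda'/2$, and $g_i^0=\Lambda'/(n-2)$ for the other agents. Choose
$$h^2=\frac{(1-\gamma)^3\sigma\Lambda R}{4\alpha\rho},\qquad\omega=\frac{(1-\gamma)\sigma}h.$$
By (15), both $g_a$ and $g_b$ are at most $-\gamma\Lambda'/2+Ch<0$. The other agents have $|g_i-g_i^0|\le Ch$, so $g_i>0$. The signals
$$u_i=x_i-\max\{g_i,0\}$$
therefore satisfy the hypothesis of Lemma 5.

For $i\ne a,b$ we have $\Delta g_i=(A^\top\Delta q)_i$, so all speeds are at most $h\omega(1+C\omega)\le\sigma$. The maximum is $\theta=h|\sin\omega k|$, and the spread is at most $\Lambda'+Ch\le\Lambda$. Finally, $e(k)=2h|\sin\omega k|$, so
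$$E_2^2\ge2h^2=\frac{(1-\gamma)^3\sigma\Lambda R}{2\alpha\rho}.$$
Since $\gamma$ is arbitrary, this completes the proof of Theorem 2, and of Theorem 1 for the median and the maximum.

**The $\ell_p$-center with $1<p<2$.** Take any admissible $\psi$, and set
$$g^0=0,\qquad\omega=h^{2-p},\qquad u_i=x_i-\operatorname{sign}(g_i)|g_i|^{1/(p-1)}.$$
Then $g_i=\varphi'(x_i-u_i)$. By (15), $|g_i|\le Ch^{p-1}$. On this range, the inverse of $\varphi'$ has Lipschitz constant at most $Ch^{2-p}$. Thus $|u_i|\le Ch$ and $|\Delta u_i|\le Ch^{3-p}$. Both assumptions hold for $h=c\,\sigma^{1/(3-p)}$ and small $\sigma$. Hence $E_2\ge c\,\sigma^{1/(3-p)}$.

**The $\ell_p$-center with $p\ge2$.** Here we use a uniform translation, as in [5, Section 3.2]. In Lemma 5, take $x(k)=-\sigma k\mathbf 1$ and $q=\frac{\rho\sigma}{2\alpha}\mathbf 1$, with $B(k)$ a multiple of $\mathbf 1$. Choose $g^0$ so that every $g_i$ equals
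$$\bar g=\frac{\rho\sigma|\mathcal E|}{2\alpha n}.$$
The signals $u_i=x_i-\bar g^{1/(p-1)}$ have speed $\sigma$ and zero spread. The error is constantly equal to $\bar g^{1/(p-1)}$. This completes the proof of Theorem 1. ■

**Remark 2:** No other convex cost $\varphi:\mathbb R\to\mathbb R$ removes the square root for the median. Suppose that $\sum_i\varphi(t-u_i)$ always has the median as its unique minimizer. Taking all $u_i=0$ shows that the right derivative satisfies $\varphi'_+(-1)<0$. Taking $(n+1)/2$ signals equal to 0 and the rest equal to 1 gives
$$(n+1)\varphi'_+(0)+(n-1)\varphi'_+(-1)\ge0.$$
Hence $\varphi'_+(0)>0$, and symmetrically $\varphi'_-(0)<0$. So $\partial\varphi(0)$ contains an interval around zero, and the construction with $u=x$ again gives $E_2\ge c\sqrt\sigma$ for small $\sigma$.

## VI. CONCLUSIONS

With fixed parameters and slow signals of bounded spread, the tracking exponent of DOT-ADMM is $1/(1+|p-2|)$ for the $\ell_p$-center and $1/2$ for the maximum. The upper bounds for $p\le2$ and for the maximum rest on a duality gap, which varies little even when the optimal multipliers move abruptly. For the median, linear error can be recovered by tuning $\rho$ to a known bound on the speed.

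Three questions remain open. We have determined the dependence on the graph for $E_2$, but not for $E_\infty$. We do not know whether the logarithmic factor in Theorem 2 is necessary; on line graphs it is not, since $nR$ and $1/\lambda$ both have order $n^2$. Finally, the analysis does not cover asynchronous updates or packet losses.
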